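# The Effective Horizon of a Kernel and the Value of Unlabeled Data in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) can use reward-free trajectories to learn the dynamics and thereby save expensive reward labels. Existing kernel bounds suggest that this saving grows with the horizon $H$. In this paper, we show that it depends on how long a kernel MDP can remember its state. Suppose the transition densities have RKHS norm at most $R$. For regular isotropic kernels, optimal value functions have span bounded independently of $H$, for every $R$, exactly when the logarithmic integral of the spectral density diverges. For the squared exponential kernel, the largest span is $\exp((2+o(1))\log^2R/\log\log R)$. We give an algorithm and a lower bound showing that this effective horizon governs the number of labels saved. In particular, for the squared exponential kernel with fixed $R$ and $N_1$ labeled trajectories, the minimax suboptimality under single-policy coverage is $\tilde\Theta(H/\sqrt{N_1})$, with or without unlabeled data.

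## 1 Introduction

Trajectories are often cheap to log, while their rewards are expensive to annotate. Data sharing methods therefore estimate the reward from $N_1$ labeled trajectories and use $N_2$ unlabeled ones to help with the dynamics (Yu et al., 2022; Hu et al., 2023).

Lai, Chang and Wu (2025) extend this approach to kernel function approximation. For kernels with exponentially decaying eigenvalues, they propose the suboptimality rate $\tilde{\mathcal O}(HN_1^{-1/2}+H^{5/2}N_2^{-1/2})$ and test its dependence on the sample sizes with the squared exponential kernel. Unlabeled data look valuable because the second term has the larger power of $H$. Behind this power is the possibility that one bad transition costs $H$ units of reward.

Such a loss requires a set of states that is hard to leave. However, the probability of leaving that set must itself belong to the RKHS, and a very smooth function cannot be tiny on one region and large on another. This leads to the following question.

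*How long can a kernel MDP remember its state, and how many labels can unlabeled data save as a result?*

Our contributions are as follows.

- **A criterion for bounded memory:** We define the effective horizon $\tau(R)$ as the largest span of an optimal value function over all horizons. We characterize the regular isotropic kernels for which it is always finite (Theorem 4.3).
- **Sharp asymptotics:** We determine $\log\tau(R)$, including its leading constant, for a family containing the squared exponential kernel. The constant does not depend on the dimension or the lengthscale (Theorem 4.4).
- **Pessimism with a floor:** We raise pessimistic value estimates to a floor that two random actions are guaranteed to attain. This keeps errors from compounding, even at states the data do not cover (Proposition 4.2).
- **The value of unlabeled data:** We prove upper and lower bounds showing that unlabeled data reduce the number of labels needed by a factor of essentially $\min\{H,\tau(R)\}$ (Theorem 4.5).

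## 2 Related Works

Table 1 compares the dependence on the horizon. For the squared exponential kernel, our bound improves on both the exponent $5/2$ of Lai et al. (2025) and the exponent $3/2$ that is optimal for tabular MDPs.

**Table 1.** Suboptimality with $N=N_1+N_2$. Logarithms, dimensions, norm bounds and coverage constants are suppressed, and each rate is capped at $H$. The kernels $k_\beta$ are defined in Section 3.3.

| Work | Setting | Coverage | SubOpt |
|---|---|---|---|
| Lai et al. (2025) | finite spectrum | uniform | $HN_1^{-1/2}+H^{5/2}N_2^{-1/2}$ |
| Xiong et al. (2023) | linear, large $N_1$ | uniform | $H^{3/2}N_1^{-1/2}$ |
| Li et al. (2024) | tabular | single policy | $H^{3/2}N_1^{-1/2}$, tight |
| This paper | $k_\beta$, $0<\beta<1$ | single policy | $HN_1^{-1/2}+H^{3/2}N^{-1/2}$, tight |
| This paper | $k_\beta$, $1\le\beta\le2$ | single policy | $HN_1^{-1/2}$, tight |

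### 2.1 Offline Reinforcement Learning

Our algorithm builds on pessimistic value iteration (Jin et al., 2021), and its analysis uses the total variance argument of Azar et al. (2013). The span is a familiar substitute for the horizon in average-reward RL (Bartlett and Tewari, 2009; Zurek and Chen, 2024), where Fruit et al. (2018) truncate value iterates to enforce a span bound. Those works treat the span as a parameter of the problem. We derive it from the kernel.

### 2.2 Offline Data Sharing and Kernels

Yu et al. (2022) give unlabeled transitions zero reward. Hu et al. (2023) and Lai et al. (2025) use pessimistic reward estimates, as we do. Kernel RL bounds usually describe the kernel through its eigenvalues or information gain (Yang et al., 2020; Vakili and Olkhovskaya, 2023). Hu and Simchi-Levi (2026) study minimax regret for Sobolev kernels.

In regression, it is known that analytic kernels turn local information into global information. Karvonen and Oates (2026) quantify this effect and contrast it with Gevrey and Matérn kernels. To our knowledge, its consequences for the span and for data sharing have not been studied.

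## 3 Background

### 3.1 Episodic Markov Decision Process

Let $\mathcal S=[0,1]^p$ and $\mathcal A=[-1,1]^q$ with $p,q\ge1$. Put $\mathcal Z=\mathcal S\times\mathcal A$ and $m=p+q$. An MDP has horizon $H$, an initial state distribution, mean rewards $r_h:\mathcal Z\to[0,1]$, and jointly measurable transition densities $\mathcal P_h(s'\mid z)$. Write
$$\mathbb P_hV(z)=\int_{\mathcal S}V(s')\mathcal P_h(s'\mid z)\,ds',\qquad \operatorname{sp}(V)=\sup V-\inf V.$$
The optimal value functions are $V_h^*$ and $Q_h^*$. Policies may be randomized and history dependent. $\operatorname{SubOpt}(\pi)$ is the optimal expected return minus the expected return of $\pi$.

### 3.2 Assumption of Offline Data

The learner receives $N=N_1+N_2$ independent trajectories from an unknown behavior policy. The first $N_1\ge1$ carry reward labels in $[0,1]$ with conditional means $r_h$. Let $\mu_h$ be the law of $z_h=(s_h,a_h)$ in the data.

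**Assumption 3.1 (Single-policy coverage).** Under some optimal policy, the law of $z_h$ is at most $C^*\mu_h$ for every $h$.

This replaces the minimum eigenvalue condition of Lai et al. (2025), which they show cannot hold in infinite dimension.

### 3.3 Reproducing Kernel Hilbert Space

We consider kernels
$$k(z,z')=1+\int_{\mathbb R^m}e^{i\omega\cdot(z-z')}S(\omega)\,d\omega,\qquad S(\omega)=e^{-W(|\omega|)},\qquad \int S=1.$$

**Assumption 3.2 (Regularity).** $W$ is continuous on $[0,\infty)$. For some $\epsilon_0>0$, the function $W(t)-(m+\epsilon_0)\log t$ is nondecreasing for large $t$.

Matérn kernels satisfy this assumption. So do the kernels $k_\beta$ with $W(t)=c_1t^\beta+c_2$, where $c_1>0$ and $0<\beta\le2$. The case $\beta=2$ is the squared exponential kernel, $\beta=1$ is the Cauchy kernel, and $\beta<1$ gives the Gevrey kernels.

Let $\mathcal H$ be the RKHS of $k$ on $\mathcal Z$. It consists of the real functions
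$$f(z)=c+\int e^{i\omega\cdot z}\theta(\omega)S(\omega)\,d\omega,\qquad \|f\|^2=\min\Big\{c^2+\int|\theta|^2S\Big\}, \tag{1}$$
where the minimum is over all such representations. In particular, $\|f\|_\infty\le\sqrt2\|f\|$.

**Assumption 3.3 (Kernel MDP).** For all $h$ and $s'$, we have $\|r_h\|\le R$ and $\|\mathcal P_h(s'\mid\cdot)\|\le R$, where $R\ge1$.

This is the standard kernel model, which Yang et al. (2020) and Lai et al. (2025, Section 3.3) give as a sufficient condition for Bellman closedness. We make two adjustments. First, we allow any $R$, because norm one and a kernel bounded by one force uniform transitions. Second, we add $1$ to the kernel. Integrating the density shows that $\mathcal H$ must contain the constants, and the plain squared exponential RKHS does not (Steinwart et al., 2006).

Let $\mathcal F=\{f\in\mathcal H:\|f\|\le R,\ 0\le f\le1\}$. Assumption 3.3 implies
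$$\mathcal P_h\le2R,\qquad \mathbb P_hy\in\mathcal F\quad\text{for every measurable }y:\mathcal S\to[0,1]. \tag{2}$$

**Definition 3.4.** The *effective horizon* $\tau(R)$ is the supremum of $\operatorname{sp}(V_1^*)$ over all $H$ and all MDPs satisfying Assumption 3.3. The *escape probability* is
$$\Phi(R)=\inf_{f,\rho}\ \mathbb E_{s\sim\rho,\ a\sim\mathrm{Unif}(\mathcal A)}f(s,a).$$
Here $f$ ranges over the members of $\mathcal F$ with $\max f\ge1/2$, and $\rho$ over the probability densities bounded by $2R$. Put $\tau^+(R)=2/\Phi(R)\in[4,\infty]$.

Below, $c$ and $C$ denote positive constants depending only on the kernel and the dimensions. The notation $\tilde{\mathcal O}$ also hides powers of $\log(2RNH)$.

## 4 Data Sharing and the Effective Horizon

Pessimistic value estimates can have span of order $H$ even when $V^*$ has small span, because they give uncovered states no credit for future reward. Algorithm 1 avoids this by maintaining a floor $\ell_h$. It uses a regression routine LCB, defined in Appendix A, which returns a continuous lower confidence function with values in $[0,1]$.

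> **Algorithm 1: Data Sharing with a Floor**
>
> 1. Set $B=\min\{H,\tau^+(R)\}$, $\ell_{H+1}=0$ and $V_{H+1}=y_{H+1}=0$.
> 2. For $h=H,\dots,1$:
>    - Obtain $\tilde r_h$ by applying LCB to the $N_1$ reward labels at step $h$.
>    - Obtain $\tilde f_h$ by applying LCB to all $N$ pairs $(z_h,y_{h+1}(s_{h+1}))$. For $h=H$, take $\tilde f_H=0$.
>    - Set $Q_h=\ell_{h+1}+\tilde r_h+B\tilde f_h$ and $\ell_h=\max\{\ell_{h+1},\ \max Q_h-B\}$.
>    - Set $V_h(s)=\max\{\ell_h,\ \max_aQ_h(s,a)\}$ and $y_h=(V_h-\ell_h)/B$.
> 3. Output the following policy $\hat\pi$. If $\max_aQ_h(s_h,a)\ge\ell_h$, act greedily. Otherwise take two uniformly random actions and resume at step $h+2$.

By construction,
$$0\le\ell_h-\ell_{h+1}\le1,\qquad 0\le y_h\le1,\qquad \max V_h=\max Q_h. \tag{3}$$

### 4.1 Pessimistic Estimation

The error of LCB adapts to the average variance of the responses. It needs no data splitting.

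**Proposition 4.1.** Let $k=k_\beta$ and let Assumption 3.3 hold. There is a number $1\le K\le C\log^C(2RNH/\delta)$ such that, with probability at least $1-\delta$, the following hold for every $h$:
$$\tilde r_h\le r_h\quad\text{and}\quad\tilde f_h\le\mathbb P_hy_{h+1}\quad\text{on }\mathcal Z, \tag{4}$$
$$\int(r_h-\tilde r_h)\,d\mu_h\le\frac{2K}{\sqrt{N_1}},\qquad \int(\mathbb P_hy_{h+1}-\tilde f_h)\,d\mu_h\le K\Big(\sqrt{\frac{v_h}N}+\frac1N\Big). \tag{5}$$
Here $v_h=\int[\mathbb P_h(y_{h+1}^2)-(\mathbb P_hy_{h+1})^2]\,d\mu_h$.

*Proof.* See Appendix B.1.

The next result shows that the output policy attains the floor.

**Proposition 4.2.** Under Assumption 3.3, suppose (4) holds. Then $\hat\pi$, started afresh in state $s$ at step $h$, earns expected reward at least $V_h(s)$. Moreover, $\tau(R)\le\tau^+(R)$.

*Proof.* See Appendix B.2.

### 4.2 Theoretical Analysis

We first determine which kernels have bounded memory.

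**Theorem 4.3.** Under Assumption 3.2, the following dichotomy holds.

1. If $\int_1^\infty W(t)t^{-2}dt=\infty$, then $\tau(R)\le\tau^+(R)<\infty$ for every $R$.
2. If the integral is finite, then for all sufficiently large $R$ and every $H$, some MDP satisfying Assumption 3.3 has $\operatorname{sp}(V_1^*)=H$.

*Proof.* See Appendix B.3.

For $k_\beta$ we can compute the effective horizon. The proof constructs explicit MDPs, which give a lower bound that we call $\tau^-(R)$.

**Theorem 4.4.** Let $k=k_\beta$. For sufficiently large $R$ we have $1\le\tau^-\le\tau\le\tau^+$. As $R\to\infty$, the logarithm of each of these three quantities equals
$$\begin{cases}\infty,&0<\beta<1,\\[2pt] \Theta(\log^2R),&\beta=1,\\[2pt] \Big(\dfrac{\beta}{\beta-1}+o(1)\Big)\dfrac{\log^2R}{\log\log R},&1<\beta\le2.\end{cases}$$

*Proof.* See Appendix B.4.

Let $\mathfrak R(N_1,N_2)$ be the minimax expected suboptimality over all instances satisfying Assumptions 3.1 and 3.3. Define
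$$\Psi(u)=H\min\Big\{1,\ \frac1{\sqrt{N_1}}+\sqrt{\frac{\min\{H,u\}}{N_1+N_2}}\Big\}.$$

**Theorem 4.5.** Let $k=k_\beta$, $H\ge2$ and $C^*\ge3$, and let $R\ge R_0$, where $R_0$ depends only on the kernel and the dimensions. For all $N_1\ge1$ and $N_2\ge0$,
$$c\,\Psi(\tau^-(R))\ \le\ \mathfrak R(N_1,N_2)\ \le\ \tilde{\mathcal O}\big(C^*\,\Psi(\tau^+(R))\big).$$
Algorithm 1 attains the upper bound, which holds for every $R\ge1$.

*Proof.* See Appendix B.5.

The next corollary follows by solving these bounds for $N_1$ and discarding any surplus unlabeled data.

**Corollary 4.6 (Labels saved).** In the setting of Theorem 4.5, fix $C^*$ and require suboptimality at most $\varepsilon H$, where $\varepsilon\le c$. Up to logarithmic factors:

- With unlimited unlabeled data, $\varepsilon^{-2}$ labeled trajectories are necessary and sufficient.
- With no unlabeled data, $\min\{H,\tau^-\}\varepsilon^{-2}$ are necessary and $\min\{H,\tau^+\}\varepsilon^{-2}$ are sufficient.

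Thus data sharing saves a factor of order $H$ when $\beta<1$. When $\beta\ge1$, the saving stops growing with $H$, apart from logarithms. For the squared exponential kernel it levels off at $\exp((2+o(1))\log^2R/\log\log R)$.

**Remark 4.7.** Bounded memory requires the density form of the model. It does not follow from Bellman closedness alone (Lai et al., 2025, Assumption 3.2), which permits atoms. To see this, fix $\psi_t$ and a state $s^+\in G$ from Appendix B.4. The MDP with reward $\psi_t$ and transition law $\psi_t\delta_{s^+}+(1-\psi_t)\delta_0$ is Bellman closed, and $V_1^*(s^+)-V_1^*(0)=H$.

## 5 Conclusion

A kernel limits how long the dynamics can remember a mistake, and this limit determines how many labels unlabeled data can save. The limit is finite for the squared exponential kernel and, for large $R$, infinite for Gevrey and Matérn kernels. Since the finite limit is quasi-polynomial in $R$, the improvement matters most for long horizons or moderate norms. We have not optimized the logarithmic factors or the dependence on $C^*$, and we make no claim of computational efficiency.

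## A Pessimistic Regression

Let $k=k_\beta$. In (1), discard the frequencies above $T_0=C\log^{1/\beta}(2RN)$. Then replace the exponential by its Taylor polynomial of degree $C(T_0+\log(2RN))$ and take the real part. By Cauchy–Schwarz, each of the two truncations changes $f\in\mathcal F$ by at most $1/(2N)$. Hence there is a space $\mathcal U$ of polynomials that contains the constants, has dimension $2\le d\le C\log^C(2RN)$, and approximates every member of $\mathcal F$ uniformly within $1/N$.

Given $n\le N$ pairs $(z_i,Y_i)$ with $Y_i\in[0,1]$, equip $\mathcal U$ with the norm
$$\|u\|_n=\frac1n\Big(\sum_i|u(z_i)|+\|u\|_\infty\Big).$$
Choose an Auerbach basis $u_1,\dots,u_d$, with coordinate functionals $\lambda_j$ (Lemma C.2). Such bases are a standard tool in $\ell_1$ regression (Dasgupta et al., 2009). Apply Hahn–Banach to the embedding $u\mapsto((u(z_i))_i,u)$ into $\ell_1^n\oplus_1C(\mathcal Z)$. This gives weights $w_{ji}\in[-1,1]$ such that
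$$\Big|\lambda_j(u)-\frac1n\sum_iw_{ji}u(z_i)\Big|\le\frac{\|u\|_\infty}n\qquad(u\in\mathcal U). \tag{6}$$
The basis and the weights are chosen measurably from the $z_i$ alone.

Put $D=d^2\log(2dN)+\log(H/\delta)$. For a sufficiently large absolute constant $C_1$, define
$$\hat f=\sum_ju_j\cdot\frac1n\sum_iw_{ji}Y_i,\qquad \Gamma=1+\sum_j|u_j|,$$
$$\hat v=\min_{f\in\mathcal F}\frac1n\sum_i(Y_i-f(z_i))^2,\qquad \varrho=\min\Big\{4,\ C_1\Big(\sqrt{\frac{\hat vD}n}+\frac Dn\Big)\Big\}.$$
LCB returns $\operatorname{clip}(\hat f-\varrho\Gamma)$, where $\operatorname{clip}$ truncates to $[0,1]$.

## B Proofs of the Main Results

### B.1 Proof of Proposition 4.1

Since $\|u_j\|_\infty\le n$, every output of LCB belongs to the fixed class
$$\mathcal L=\Big\{\operatorname{clip}\Big(g_0-\sum_{j=1}^d|g_j|\Big):g_j\in\mathcal U,\ \|g_j\|_\infty\le5dN\Big\}.$$
Therefore every $y_h$ belongs to
$$\mathcal Y=\big\{\operatorname{clip}\big(\max_a(g/B+g')-b\big):g,g'\in\mathcal L,\ b\in[0,1]\big\}.$$
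These parametrizations are Lipschitz. By the volume bound in dimension $d$, the classes $\mathcal Y$ and $\mathcal F$ and the sup-norm unit ball of $\mathcal U$ have $\mathcal O(1/N)$-nets of log-cardinality $\mathcal O(d^2\log(2dN))$.

Fix $h$, and consider the transitions $(z_i,s_i')$ at that step. For $y\in\mathcal Y$, put $f=\mathbb P_hy\in\mathcal F$ and $\xi_i=y(s_i')-f(z_i)$. Let $\bar v$ be the average conditional variance of the $\xi_i$ given the $z_i$, and let $v=\mathbb E\bar v$.

We apply Lemma C.3 with a union bound over the nets. Passing to a net changes each average below by $\mathcal O(1/N)$. With probability at least $1-\delta/(2H)$, for all $y\in\mathcal Y$ and $u\in\mathcal U$,
$$\max_j\Big|\frac1n\sum_iw_{ji}\xi_i\Big|\le C\Big(\sqrt{\frac{\bar vD}n}+\frac Dn\Big),\qquad \bar v\le2\hat v+\frac{CD}n,$$
$$\hat v\le2v+\frac{CD}n,\qquad \int|u|\,d\mu_h\le\frac2n\sum_i|u(z_i)|+\frac{CD}n\|u\|_\infty.$$
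The first two bounds are obtained conditionally on the $z_i$. For the second, note that for each $g\in\mathcal F$ the variables $(y(s_i')-g(z_i))^2$ have average conditional mean at least $\bar v$. The third uses $\hat v\le n^{-1}\sum_i\xi_i^2$. The fourth uses the variables $|u(z_i)|/\|u\|_\infty$.

Choose $u\in\mathcal U$ with $\|u-f\|_\infty\le1/n$. By (6), each coordinate of $\hat f-u$ has absolute value at most
$$\max_j\Big|\frac1n\sum_iw_{ji}\xi_i\Big|+\frac3n\le\varrho.$$
Thus $|\hat f-f|\le\varrho\Gamma$ everywhere, and the output of LCB lies between $f-2\varrho\Gamma$ and $f$. The fourth bound gives $\int\Gamma\,d\mu_h\le CdD$. By the third, the integrated error is at most $K(\sqrt{v/n}+1/n)$ with $K=CdD^2$.

This holds uniformly over $\mathcal Y$, so it applies to the data-dependent function $y_{h+1}$. The same argument applies to the reward labels, with $n=N_1$ and $v\le1$. A union bound over $h$ finishes the proof. ∎

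### B.2 Proof of Proposition 4.2

By (4), $Q_h\le r_h+\mathbb P_hV_{h+1}$. Together with (3), this gives $\max Q_h\le1+\max V_{h+1}\le H-h+1$.

We use backward induction. If $\hat\pi$ chooses the greedy action $a$ in state $s$, then $V_h(s)=Q_h(s,a)\le(r_h+\mathbb P_hV_{h+1})(s,a)$, and the induction hypothesis at $h+1$ applies.

Otherwise $V_h(s)=\ell_h$. Since $Q_h\ge\ell_{h+1}$, we must have $\ell_h>\ell_{h+1}$, so $\max Q_h>\ell_{h+1}+B$. It follows that $B<H-h+1$. Hence $B=2/\Phi\ge4$ and $h+2\le H$. Moreover,
$$\max\mathbb P_{h+1}V_{h+2}\ge\max Q_{h+1}-1\ge\max Q_h-2>\ell_{h+2}+B-2.$$
So the function $\mathbb P_{h+1}y_{h+2}\in\mathcal F$ has maximum at least $1/2$.

After the first random action, the state has density at most $2R$ by (2). The second action is uniform and independent of that state. The definition of $\Phi$ gives
$$\mathbb EV_{h+2}(s_{h+2})\ge\ell_{h+2}+B\Phi=\ell_{h+2}+2\ge\ell_h.$$
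Rewards are nonnegative, so the induction hypothesis at $h+2$ completes this case.

Finally, run the recursion with the exact functions $\tilde r_h=r_h$ and $\tilde f_h=\mathbb P_hy_{h+1}$. Backward induction gives $V_h\ge V_h^*$, and the first part of the proof gives $V_h\le V_h^*$. Hence $\operatorname{sp}(V_h^*)\le B$ by (3). ∎

### B.3 Proof of Theorem 4.3

In the constructions below, $s^{(1)}$ and $a^{(1)}$ denote first coordinates.

**Definition B.1.** An *$\eta$-trap* consists of a transition density $\mathcal P$ satisfying Assumption 3.3, a set $G\subset\mathcal S$, a function $\phi:\mathcal S\to[0,1]$, and probability densities $\nu^+,\nu^-\le R$ carried by $G$ and its complement respectively. We require that:

- **(a)** Every $s\in G$ has an action with $\mathbb P\mathbf 1_G(s,a)=1$.
- **(b)** $\phi=1$ on $G$, $\int\phi\,\nu^-\le\eta$, and $\mathbb P\phi(s,a)\le\phi(s)+\eta$ everywhere.
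- **(c)** $\mathcal P(\cdot\mid s,-a)=\mathcal P(\cdot\mid s,a)$, and for every $(s,a)$ there is an action $\bar a$ with $\bar a^{(1)}\ge1/2$ and $\mathcal P(\cdot\mid s,\bar a)=\mathcal P(\cdot\mid s,a)$.

Give a trap the reward $r=\mathbb P\mathbf 1_G\in\mathcal F$. Starting from $\nu^+$, one can earn $1$ at every step. Starting from $\nu^-$, the inequality $r\le\mathbb P\phi$ and (b) show that under any policy
$$\mathbb E\,r(z_{i+1})\le(i+2)\eta\qquad(i\ge0). \tag{7}$$
With horizon $n$, the span is therefore at least $n-2n^2\eta$. For $0<\eta\le1/16$, taking $n=\lfloor1/(4\eta)\rfloor$ gives $\tau(R)\ge1/(16\eta)$. We define $\tau^-(R)=1/(16\eta)$ for the traps constructed below, with $\tau^-=\infty$ when $\eta=0$.

**Divergent integral.** The set $\mathcal F$ is compact in $C(\mathcal Z)$, and the densities bounded by $2R$ are weak-* compact. So the infimum defining $\Phi$ is attained. If $\Phi=0$, some $f\in\mathcal F$ satisfies $f(z^*)\ge1/2$ at a point $z^*$ and vanishes on a set of positive volume. By polar coordinates, some line through $z^*$ meets that set in positive length.

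By (1), the restriction of $f$ to this line is the Fourier transform of a finite measure on $\mathbb R$. For large $t$, Cauchy–Schwarz and Assumption 3.2 bound its total variation outside $[-t,t]$ by
$$R\Big(\int_{|\omega|>t}S\Big)^{1/2}\le CRt^{m/2}e^{-W(t)/2}.$$
Lemma C.1 forces the restriction to vanish identically, contradicting $f(z^*)\ge1/2$. Thus $\Phi>0$, and Proposition 4.2 proves part 1.

**Convergent integral.** We use the classical convolution construction (Ingham, 1934). For each $i\ge i_0$, take $\lceil W(2^{i+1})\rceil$ copies of the uniform law on the centered cube of half-width $e\sqrt m\,2^{-i}$. Let $\Pi$ be the convolution of all these laws. Since $W$ is eventually increasing and the integral converges, the half-widths sum to less than $1/6$ when $i_0$ is large.

For $2^i\le|\omega|<2^{i+1}$, each copy at scale $i$ has Fourier transform of modulus at most $1/e$. Hence $|\hat\Pi|\le CS$ everywhere. By (1), the convolution $f$ of $\Pi$ with the indicator of $[1/2,2]\times[-2,2]^{m-1}$ belongs to $\mathcal H$.

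On $\mathcal Z$, this function takes values in $[0,1]$ and depends only on $s^{(1)}$. It equals $0$ on $U=\{s^{(1)}\le1/3\}$ and $1$ on $G=\{s^{(1)}\ge2/3\}$. Take
$$\nu^+=3\mathbf 1_G,\qquad\nu^-=3\mathbf 1_U,\qquad\mathcal P=f\nu^++(1-f)\nu^-,\qquad\phi=1-\mathbf 1_U.$$
For large $R$ this is a $0$-trap, which proves part 2. ∎

### B.4 Proof of Theorem 4.4

Appendix B.3 covers $\beta<1$. Assume $1\le\beta\le2$ and write $L=\log R$. For $\beta>1$, put $\beta'=\beta/(\beta-1)$.

**Upper bound.** This is a Remez-type estimate, which we prove by counting zeros. Take $f\in\mathcal F$ with $f(z^*)\ge1/2$. For a real unit vector $e$, put $F(\zeta)=f(z^*+\zeta e)$. By (1),
$$|F(\zeta)|\le R+R\Big(\int e^{2|\omega||\operatorname{Im}\zeta|}S(\omega)\,d\omega\Big)^{1/2}.$$
Let $I=[0,\operatorname{diam}\mathcal Z]$. Fix thin open rectangles $I\subset\Omega'\Subset\Omega$ such that $F$ is holomorphic and bounded by $CR$ on $\Omega$.

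We first bound the number of zeros in $\Omega'$ by a number $n$.

- For $\beta=1$, map $\Omega$ conformally onto the unit disc, sending $0$ to $0$. Jensen's formula gives $n=CL$.
- For $\beta>1$, $F$ is entire and $|F(\zeta)|\le CR\exp(C|\zeta|^{\beta'})$. Jensen's formula on the circle of radius $(L/\log L)^{1/\beta'}$ gives $n=(\beta'+o(1))L/\log L$.

Using a conformal map of $\Omega'$ onto the disc, factor $F$ as a finite Blaschke product times a zero-free function $F_0$. Then $|F_0|\le CR$ and $|F_0(0)|\ge1/2$. Harnack's inequality for $\log(CR/|F_0|)$ gives $|F_0|\ge R^{-C}$ on $I$. By the Schwarz lemma, the Blaschke factor of a zero $\zeta_j$ has modulus at least $|\zeta-\zeta_j|/\operatorname{diam}\Omega'$.

Consequently, for $0<\delta<1$, we have $|F|\ge R^{-C}(c\delta)^n$ on $I$ outside a set of length $2n\delta$. Integrating over directions, $f$ satisfies this lower bound on $\mathcal Z$ outside a set of volume $Cn\delta$.

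Choose $\delta=c/(nR)$. The exceptional set then has probability at most $1/2$ under every distribution in Definition 3.4. Thus $\log\tau^+\le(1+o(1))nL$, as required.

**Lower bound.** We build a trap from slabs of increasing width. A wider slab can receive a transition probability of larger RKHS norm, and therefore one that vanishes to higher order at $s^{(1)}=0$.

*Step 1: a basic function.* Let $t$ be a large integer and $b=t^{2/\beta-2}\le1$. With $\operatorname{sinc}u=(\sin u)/u$, define
$$\chi(z)=(a^{(1)})^2\big(1-(a^{(1)})^2\big)\prod_{i=1}^m\operatorname{sinc}^5(z^{(i)}),\qquad x(z)=c_t\Big(\frac{\sin(bs^{(1)})}{\sin b}\Big)^t\chi(z).$$
Choose $c_t$ so that $\max_{\mathcal Z}x=1+1/t$. Evaluating at $s^{(1)}=1$ shows that $c_t\le C$. On $\mathcal Z$, the function $x$ is nonnegative, $Ct$-Lipschitz, and at most $C(2s^{(1)})^t$. In particular, the set $G=\{s:\max_ax(s,a)\ge1\}$ has volume at least $ct^{-2p}$.

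The function $\chi$ is bounded, square integrable and band-limited on $\mathbb R^m$. Since $bt\ge1$, the power $x^j$ has spectrum in a ball of radius $Cjbt$, and its $L^2$ norm is at most $C^j(2/b)^{jt}$. For $1\le j\le t+1$,
$$(jbt)^\beta=(j/t)^\beta t^2\le2jt.$$
So (1) and Plancherel's theorem give, for a constant $C_0\ge8$,
$$\|x^j\|\le A^j\quad(0\le j\le t+1),\qquad A=(C_0/b)^t. \tag{8}$$
Take the largest $t$ with $A^{t+3}\le R$. Then $t\log A\sim L$. It follows that $t^2=\Theta(L)$ for $\beta=1$, and $t^2\sim\beta'L/\log L$ for $\beta>1$.

*Step 2: the transitions.* Set
$$\psi_j=(j+1)x^j(1-x)^2\quad(0\le j<t),\qquad\psi_t=x^t(t+1-tx).$$
These functions are nonnegative on $\mathcal Z$. They sum to $1$, because for $j<t$,
$$\psi_j=x^j(j+1-jx)-x^{j+1}\big(j+2-(j+1)x\big).$$
Let $U_j=\{A^{j-t-1}<s^{(1)}\le A^{j-t}\}$ for $j<t$, and let $U_t=G$. Put $\epsilon=(3/A)^t$. For large $t$,
$$x\le\epsilon^{t-i}\quad\text{on }U_i\times\mathcal A\qquad(i<t). \tag{9}$$
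In particular, $U_0,\dots,U_t$ are disjoint. Define
$$\mathcal P(s'\mid z)=\sum_{j=0}^t\psi_j(z)\frac{\mathbf 1_{U_j}(s')}{|U_j|}.$$
For $j<t$, we have $\|\psi_j\|\le4tA^{j+2}$ by (8), and $|U_j|\ge A^{j-t}/2$. Also $\|\psi_t\|/|G|\le Ct^{2p+1}A^{t+1}$. Hence $\|\mathcal P(s'\mid\cdot)\|\le A^{t+3}\le R$. The uniform densities $\nu^+$ on $G$ and $\nu^-$ on $U_0$ are also at most $R$.

*Step 3: the trap conditions.* For $s\in G$, continuity gives an action with $x=1$, and there $\psi_t=1$. This proves (a).

For (c), note that $x$ is even in $a$ and is a product of functions of single coordinates. The factor $u^2(1-u^2)\operatorname{sinc}^5u$ increases on $[0,1/2]$ and vanishes at $1$. So $x(s,\cdot)$ takes all its values at actions $(u,0,\dots,0)$ with $u\in[1/2,1]$.

For (b), let $\phi=\epsilon^{(t-1)(t-j)}$ on $U_j$, and let $\phi=1$ elsewhere. Put
$$\eta=(t+1)^2\epsilon^{t(t-1)}.$$
Then $\int\phi\,\nu^-\le\eta$. The drift condition is trivial where $\phi=1$. For $s\in U_i$ with $i<t$, inequality (9) and $\psi_j\le(t+1)x^j$ give
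$$\mathbb P\phi(s,a)\le(t+1)\sum_{j=0}^t\epsilon^{(t-i)j+(t-1)(t-j)}=(t+1)\sum_{j=0}^t\epsilon^{t(t-1)-(i-1)j}.$$
For $i=0$ this is at most $\eta$. For $i\ge1$, every exponent is at least $t(t-i)\ge(t-1)(t-i)+1$, so the bound is at most $(t+1)^2\epsilon\,\phi(s)\le\phi(s)$.

We have constructed an $\eta$-trap with $\log(1/\eta)\sim t^3\log A\sim t^2L$. This matches the upper bound. ∎

### B.5 Proof of Theorem 4.5

**Upper bound.** Work on the event of Proposition 4.1, and hold the computed functions fixed. Along a fresh behavior trajectory, put
$$X_h=By_h(s_h),\qquad Y_h=B\,\mathbb P_hy_{h+1}(z_h),\qquad e_h=Y_h-B\tilde f_h(z_h)\ge0.$$
Let $E=\sum_h\mathbb Ee_h$. We have $X_h,Y_h\in[0,B]$, $\mathbb EY_h=\mathbb EX_{h+1}$ and $X_{H+1}=0$.

Since $V_h(s)\ge Q_h(s,a)$, (3) gives $X_h-Y_h+e_h+1\ge0$. Therefore
$$B^2\sum_hv_h=\sum_h\mathbb E(X_{h+1}^2-Y_h^2)\le\sum_h\mathbb E(X_h^2-Y_h^2)\le2B\sum_h\mathbb E(X_h-Y_h+e_h+1)\le2B(2H+E).$$
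The last step telescopes and uses $\mathbb EX_1\le B\le H$.

Put $u=K\sqrt{B/N}$. If $u\ge1$, the trivial bound $\operatorname{SubOpt}\le H$ suffices. Otherwise (5) and Cauchy–Schwarz give
$$E\le u\sqrt{2H(2H+E)}+Hu\le3Hu+E/2,$$
so $E\le6Hu$. By Proposition 4.2 and telescoping along the optimal policy $\pi^*$ of Assumption 3.1,
$$\operatorname{SubOpt}(\hat\pi)\le\sum_h\mathbb E_{\pi^*}\big[r_h+\mathbb P_hV_{h+1}-Q_h\big]\le C^*KH\Big(\frac2{\sqrt{N_1}}+6\sqrt{\frac BN}\Big).$$
The change of measure is valid because the integrands are nonnegative. Taking $\delta=1/(2N)$ proves the bound in expectation.

**Lower bound for transitions.** We use Assouad's method. Fix $g=c\,a^{(1)}\prod_i\operatorname{sinc}^2(z^{(i)})$, scaled so that $\|g\|\le1/8$. It is odd in $a$ and satisfies $g^2\le1/32$. It is at least a constant $c_0>0$ wherever $a^{(1)}\ge1/2$.

Take the trap constructed above, with its reward $r$ and initial density $\nu^+$. Put
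$$T=\min\{H,\tau^-\},\qquad\gamma=\tfrac12\min\{1,\sqrt{T/N}\}.$$
For $\sigma\in\{\pm1\}^H$, define
$$\mathcal P_h^\sigma=\Big(1-\frac1T\Big)\mathcal P+\frac1T\Big[\Big(\frac12+\sigma_h\gamma g\Big)\nu^++\Big(\frac12-\sigma_h\gamma g\Big)\nu^-\Big].$$
Since $\nu^+\nu^-=0$, Assumption 3.3 holds by convexity.

By (c), these MDPs differ only by reflections of the actions. So $V_h^*$ does not depend on $\sigma$. If $\pi_h^+$ is a deterministic optimal policy when all signs are positive, then $\sigma_h\pi_h^+$ is optimal for $\sigma$.

Let the behavior policy play $\pm\pi_h^+(s)$ with equal probability. It has the same $\mathcal P$-transitions as the optimal policy. The bracket above averages to $(\nu^++\nu^-)/2$ under the behavior policy, and it is always at most $3/2$ times that density. By induction, the ratio of the state laws is at most $3/2$. Assumption 3.1 therefore holds with $C^*=3$.

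Let $\Delta_h=\int V_h^*(\nu^+-\nu^-)$. Up to an additive constant independent of $\sigma$,
$$Q_h^{*,\sigma}=r+(1-1/T)\,\mathbb PV_{h+1}^*+\sigma_h\gamma g\,\Delta_{h+1}/T. \tag{10}$$
As $\gamma|g|\le1/8$, we get $\operatorname{sp}(V_h^*)\le1+(1-\frac3{4T})\operatorname{sp}(V_{h+1}^*)$. All spans are thus at most $4T/3$, and the last term of (10) has absolute value at most $1/6$.

Equation (10) therefore describes a discounted problem in the trap, with rewards within $1/6$ of $r$. For $h\le H/2$, condition (a), inequality (7) and $\eta T\le1/16$ give
$$\Delta_{h+1}\ge\sum_{i=0}^{H-h-1}\Big(1-\frac1T\Big)^i\Big(\frac23-(i+2)\eta\Big)\ge\frac23(1-e^{-1/2})T-2\eta T^2\ge\frac T8.$$

Let $\sigma'$ be $\sigma$ with coordinate $h$ flipped. Comparing any action $a$ with its equivalent $\bar a$ from (c), we obtain
$$(V_h^*-Q_h^{*,\sigma})(s,a)+(V_h^*-Q_h^{*,\sigma'})(s,a)\ge2c_0\gamma\Delta_{h+1}/T\ge c_0\gamma/4. \tag{11}$$
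By convexity and data processing, the KL divergence between the two data laws is at most
$$\frac NT\max_z\frac{4\gamma^2g^2}{1/4-\gamma^2g^2}\le\frac{N\gamma^2}T\le\frac14.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

For a given output policy, the law of $z_h$ at deployment does not depend on $\sigma_h$. Hence the expected gaps in (11), each taken under its own MDP, sum to at least $c_0\gamma/8$. Suboptimality is the sum of these expected gaps over $h$. Averaging over $\sigma$ and summing over $h\le H/2$ gives
$$\mathfrak R\ge cH\min\{1,\sqrt{T/N}\}.$$

**Lower bound for rewards.** Use uniform initial states and transitions, and Bernoulli rewards with means $1/2+\sigma_h\gamma g$, where now $\gamma=1/(2\sqrt{N_1})$. The symmetrized optimal policy gives $C^*\le2$. The left side of (11) is at least $2c_0\gamma$. Flipping one sign costs KL divergence at most $N_1\gamma^2=1/4$, whatever the value of $N_2$. The same averaging gives $\mathfrak R\ge cH/\sqrt{N_1}$. Combining the two lower bounds completes the proof. ∎

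## C Auxiliary Lemmas

**Lemma C.1 (Beurling; see Koosis, 1988, Section VII.B).** Let $\mu$ be a finite complex measure on $\mathbb R$ such that
$$\int_1^\infty t^{-2}\log\frac1{|\mu|(\{|\omega|>t\})}\,dt=\infty.$$
If its Fourier transform vanishes on a set of positive Lebesgue measure, then $\mu=0$.

**Lemma C.2 (Auerbach; see Lindenstrauss and Tzafriri, 1977, Section 1.c).** Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Lemma C.3 (Bernstein; see Boucheron et al., 2013, Chapter 2).** Let $\xi_1,\dots,\xi_n$ be independent and centered, with $|\xi_i|\le1$ and average variance $v$. With probability at least $1-2e^{-x}$,
$$\Big|\frac1n\sum_i\xi_i\Big|\le\sqrt{\frac{2vx}n}+\frac xn.$$
Consequently, for independent variables in $[0,1]$, with the same probability, the empirical mean and its expectation are each at most twice the other plus $4x/n$.
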